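# Rank-One Q-Learning Cancels the Maximization Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-one Q-learning (R1-QL) shifts each Q-learning iterate by a constant, computed from a stationary distribution that is tracked with one power step per iteration. The shift was introduced to speed up convergence. We ask what it does to the maximization bias. An exact identity shows that R1-QL averages the optimistic estimate of Q-learning with the pessimistic cost of its greedy policies. For constant step-sizes, mixing Markov decision processes and long horizons, this halves the bias caused by tied actions. If the action gaps have a smooth density, the two errors are equal and opposite, and the leading bias cancels. If, in addition, the transitions are spread over $n$ states, the error of the normalized Q-function after $k$ iterations is $\tilde{\mathcal O}(k^{-3/2}+(nk)^{-1/2}+(1-\gamma)k^{-1/2})$. Solving the empirical model exactly leaves a bias of order $1/k$. The cancellation is lost if the distribution is tracked either faster or more slowly.

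## 1. Introduction

Q-learning (QL) optimizes over noisy estimates, and its values are therefore optimistic [14]. In a $\gamma$-discounted Markov decision process (MDP), this *maximization bias* accumulates over the horizon $H=1/(1-\gamma)$. If the MDP mixes, it accumulates along the all-one vector $\mathbf 1$. The R1-QL algorithm of Kolarijani, Ok, Mohajerin Esfahani and Sharif Kolarijani [7] acts in exactly this direction:
$$q_{k+1}=q_k+\lambda_k\big(I+\gamma H\,\mathbf 1d_k^\top\big)\big(\hat T_k(q_k)-q_k\big).\tag{1}$$
Here $\hat T_k$ is the empirical Bellman operator, and $d_k$ follows the stationary distribution of the greedy policy by one sampled power step per iteration. The convergence analysis in [7] makes no use of how $d_k$ is constructed. However, $d_k$ remembers which actions were recently greedy, and hence which estimates were recently lucky. This suggests a question: *does the rank-one term change the maximization bias, and by how much?*

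Rank-one corrections have been analyzed for their convergence rate [8, 9] and, with fixed weights, for their asymptotic variance [4]. The bias has a separate literature. Double QL replaces optimism with pessimism [16]. Weighted and self-correcting estimators interpolate between the two, with an unbiased weight that depends on the unknown instance [19, 20]. For a constant step-size $\lambda$, tied actions produce a bias of order $\sqrt\lambda$, which can be reduced by extrapolating from two step-sizes [18]. For a fixed MDP with a unique optimal policy and decreasing step-sizes, maximization leaves a transient of order $1/k$ [17]. These expansions fix the MDP, so they do not describe the regime in which many gaps are comparable to the noise. Weighted Bellman residuals also appear in doubly robust evaluation [6] and in cross-fitted inference for optimal values [10]. Sensitivity-based debiasing of large static problems is developed in [5]. Finally, the equality of in-sample optimism and out-of-sample loss in smooth static problems goes back to Akaike [2]. We prove a dynamic counterpart of this equality and show that (1) exploits it.

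**Contribution.** We analyze (1) with no second Q-table, sample splitting or extrapolation. In particular,

1. we prove a pathwise averaging identity for every MDP (Theorem 3.1) and deduce that the bias due to ties is divided by $1+\gamma$ (Corollary 3.2);
2. we show that the bias of order $H\lambda$ cancels on average over smoothly distributed gaps, for every mixing transition kernel, up to a removable self-loop term (Theorem 4.2);
3. we expand the last iterate in large MDPs (Theorem 5.1) and show that R1-QL can be polynomially more accurate than the model-based plug-in estimator on the same samples (Theorem 5.2).

**Paper organization.** Section 2 fixes the setting. Sections 3, 4 and 5 contain the three contributions, and Section 6 discusses their scope. The proofs are in Appendix A.

**Notations.** We write $\operatorname{sp}(y)=\max y-\min y$ and $t_+=\max(t,0)$. The unit vector at $z$ is $\mathbf 1_z$. For a step-size $\lambda$, put $L=10\log(nm/\lambda)$, where $n$ and $m$ count the states and actions. Constants $C$ may change from line to line. They never depend on $\gamma$, $\lambda$ or $k$. The symbol $\tilde{\mathcal O}$ hides such constants and powers of $L$.

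## 2. Learning in MDPs with a generative model

Consider an MDP with states $\mathcal S$, $m\ge2$ actions, state-action pairs $\mathcal Z$, transition matrix $P\in\mathbb R^{\mathcal Z\times\mathcal S}$ and cost $c\in\mathbb R^{\mathcal Z}$. Costs are minimized, so optimism means underestimation. We identify a policy with the stochastic matrix $\Pi\in\mathbb R^{\mathcal S\times\mathcal Z}$ that selects its actions.

Let $v^\star,q^\star$ be the optimal value functions. Fix a deterministic optimal policy $\Pi_\star$ and put $P_\star=P\Pi_\star$. For $z=(s,a)$, let $z^\star$ be the pair that $\Pi_\star$ selects at $s$. Put $\mathcal Z^\circ=\{z:z\ne z^\star\}$. The *gap* of $z$ is $\Delta(z)=q^\star(z)-v^\star(s)$.

At iteration $k$, row $z$ of the 0–1 matrix $\hat P_k$ marks a sample from $P(\cdot|z)$. Samples are independent over $z$ and $k$. Let $\Pi_k$ be greedy for $q_k$, with ties broken in a fixed order. Put $P_k=P\Pi_k$ and $F_k=\hat P_k\Pi_k$. R1-QL is (1) with $\hat T_k(q_k)=c+\gamma F_kq_k$ and
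$$d_k=(1-\theta\lambda_k)d_{k-1}+\theta\lambda_kF_k^\top d_{k-1}.\tag{2}$$
The algorithm of [7] has $\theta=1$. We introduce $\theta$ to see what this choice achieves. We start from $q_0=0$ and a uniform $d_{-1}$.

Let $x_k$ be the QL iterates on the same samples:
$$x_0=0,\qquad x_{k+1}=x_k+\lambda_k\delta_k,\qquad\delta_k=c+\gamma F_kx_k-x_k.$$
Adding $\beta\mathbf 1$ to an iterate preserves its greedy policy and subtracts $(1-\gamma)\beta\mathbf 1$ from its residual. By induction, as observed in [7],
$$q_k=x_k+\beta_k\mathbf 1,\qquad\beta_0=0,\qquad\beta_{k+1}=(1-\lambda_k)\beta_k+\lambda_k\gamma H\langle d_k,\delta_k\rangle.\tag{3}$$

**Assumption 1 (Mixing).** There is an integer $\tau$ such that every product of $\tau$ matrices of the form $P\Pi$ contracts $\operatorname{sp}$ by a factor $1/2$. Moreover, $\operatorname{sp}(v^\star)\le1$, $\Delta\le1$ and $\|v^\star\|_\infty\le H$.

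The second sentence is a normalization: it holds after dividing the costs by $4\tau\|c\|_\infty$. Let $\mu$ be the stationary distribution of $P_\star$, and let $\nu=P^\top\mu$ be its state marginal.

**Assumption 2 (Smooth gaps).** The data $P,\gamma,\Pi_\star,v^\star$ are fixed, and $c(z)=v^\star(s)-\gamma(Pv^\star)(z)+\Delta(z)$. The gaps $\Delta(z)\in[0,1]$, $z\in\mathcal Z^\circ$, are independent of each other and of the samples. Their densities satisfy $f_z\le\Lambda$ and $|f_z(t)-f_z(0)|\le\Lambda t$ for $t\ge0$.

Independent gaps arise, for example, when independent random costs are conditioned on the optimal policy and the costs of its actions. The size of the bias is governed by
$$\sigma_z^2=\gamma^2\big(\operatorname{Var}_{P(\cdot|z)}v^\star+\operatorname{Var}_{P(\cdot|z^\star)}v^\star\big),\qquad b=\frac18\sum_{z=(s,a)\in\mathcal Z^\circ}\nu(s)f_z(0)\sigma_z^2 .$$

## 3. R1-QL as an average of two estimates

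The recursions for $x_k$ and $d_k$ use the same matrix $F_k$, once from each side. This gives a conservation law. Put $\chi_k=\langle d_k-d_{k-1},\delta_k\rangle$ and $\omega=\gamma\theta/(\gamma+\theta)$.

**Theorem 3.1 (Averaging identity).** *For every MDP and all step-sizes with $\lambda_k,\theta\lambda_k\in[0,1]$, the sums*
$$\sum_{k<N}\lambda_k\Big[\langle d_{k-1},q_k\rangle-(1-\omega)\langle d_{k-1},x_k\rangle-\omega H\big(\langle d_{k-1},c\rangle+\chi_k\big)\Big]$$
*are bounded uniformly over $N$ and over all sample paths.*

Up to the discretization term $\chi_k$, R1-QL thus averages two estimates. The first is the optimistic estimate of QL. The second, $H\langle d_{k-1},c\rangle$, is the cost incurred by a population that follows the changing greedy policies, and it is pessimistic. For frozen weights ($\theta=0$) the second estimate has weight zero. For $\theta=1$ its weight is $\gamma/(1+\gamma)\approx1/2$.

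From now on, $\lambda_k=\lambda$ is constant. The *long-run biases* $(B^{\rm QL},B^{\rm R1})$ are any limit point of
$$\frac1N\sum_{k<N}\big(\mathbb E[x_k-q^\star],\ \mathbb E[q_k-q^\star]\big),\qquad N\to\infty .$$

**Corollary 3.2 (Ties).** *Let Assumption 1 hold and $\theta=1$. There is $C=C(n,m,\tau)$ such that, if $\lambda L\le1/C$ and every nonzero gap is at least $C\sqrt{\lambda L}$, then*
$$\Big\|B^{\rm R1}-\frac{1}{1+\gamma}B^{\rm QL}\Big\|_\infty\le C\big(\sqrt\lambda+H\lambda\big).$$
*If some $z\in\mathcal Z^\circ$ has $\Delta(z)=0$, then also $\langle\mu,B^{\rm QL}\rangle\le-\gamma H(\min\nu)\big(\sigma_z\sqrt\lambda/C-C\lambda\big)$.*

So when $\min\nu>0$, a noisy tie gives QL a bias of order $H\sqrt\lambda$. R1-QL keeps half of it as $\lambda\to0$ and $\gamma\to1$.

## 4. Cancellation of the bias

Suppose noise favors a suboptimal action by $t>0$. If its gap $\Delta$ is below $t$, the action becomes greedy. The estimate is then too low by $t-\Delta$, while the greedy policy is too costly by $\Delta$. Integrated over $\Delta\in[0,t]$, both errors equal $t^2/2$.

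In an MDP, both errors also feed back. Optimism travels backward through the Bellman updates and changes the comparison that caused it. Misdirected probability travels forward and changes how often the state is visited. The next lemma shows that the two feedbacks coincide when the two step-sizes are equal.

**Lemma 4.1 (Reciprocity).** *Fix $z=(s,a)\in\mathcal Z^\circ$. Put $g=\mathbf 1_z-\mathbf 1_{z^\star}$, and let $p_s$ be column $s$ of $P$. For any sequence $I_k\in\{0,1\}$, put $\tilde P_k=P_\star+I_kp_sg^\top$ and define*
$$\begin{aligned}\tilde d_k&=(1-\lambda)\tilde d_{k-1}+\lambda\tilde P_k^\top\tilde d_{k-1},&\tilde d_{-1}&=\mu,\\ \tilde y_{k+1}&=(1-\lambda)\tilde y_k+\lambda(\mathbf 1_z+\tilde P_k\tilde y_k),&\tilde y_0&=\mathbf 1_z.\end{aligned}$$
*Then $\langle p_s,\tilde d_{k-1}\rangle=\nu(s)\langle g,\tilde y_k\rangle$ for every $k\ge0$.*

Here $\tilde y_k$ approximates the derivative of $x_k$ with respect to $c(z)$. Integration by parts in the gap then gives the cancellation. Put $p_{\rm loop}=\max_{s,a}P(s|s,a)$.

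**Theorem 4.2 (Cancellation).** *Let Assumptions 1 and 2 hold and $\theta=1$, with expectations taken over samples and gaps. There is $C=C(n,m,\tau,\Lambda)$ such that, for $\lambda L\le1/C$,*
$$\begin{aligned}\|B^{\rm R1}\|_\infty&\le C\lambda+CHp_{\rm loop}\lambda+CH(\lambda L)^{3/2},\\ \langle\mu,B^{\rm QL}\rangle&\le-\gamma Hb\lambda/C+CH(\lambda L)^{3/2}.\end{aligned}$$

Without self-loops, the first-order bias of R1-QL is therefore bounded independently of the horizon. That of QL grows at least like $bH$.

**Remark 4.3 (Self-loops).** The term with $p_{\rm loop}$ comes only from $\chi_k$. It disappears if $d_k$ in (1) is replaced by $(\gamma d_k+d_{k-1})/(1+\gamma)$; see Appendix A.1.

## 5. Large MDPs and comparison with the plug-in estimator

A large MDP contains many nearly tied actions, so the average over gaps takes place within a single instance. The next result bounds the actual error of the last iterate. Its constants do not depend on $n$.

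**Theorem 5.1 (Last iterate).** *Let Assumptions 1 and 2 hold, let $P(s'|z)\le\kappa/n$ for all $s',z$, and fix $\theta>0$. There is $C=C(m,\tau,\Lambda,\kappa,\theta)$ such that, for $\lambda L\le1/C$ and $k\ge CL/\lambda$,*
$$\mathbb E\Big\|q_k-q^\star-\frac{\theta-1}{\theta+1}\,\gamma Hb\lambda\,\mathbf 1\Big\|_\infty=\tilde{\mathcal O}\big(\sqrt\lambda+H\mathcal E\big),\qquad\mathcal E=\lambda^{3/2}+\sqrt{\lambda/n}.$$
*Moreover, $\langle\mu,B^{\rm QL}\rangle=-\gamma Hb\lambda+\tilde{\mathcal O}(H\mathcal E)$.*

For $b>0$, the leading bias vanishes only at $\theta=1$. Slower tracking is optimistic, and faster tracking is pessimistic. The lag of the single power step, which keeps the iterations of [7] cheap, is exactly what removes the bias.

Take $\theta=1$ and $\lambda=C\log(nmk)/k$, with $k$ at least a large constant times $\log^2(nmk)$. Then
$$\mathbb E\|q_k-q^\star\|_\infty=\tilde{\mathcal O}\Big(k^{-1/2}+H\big(k^{-3/2}+(nk)^{-1/2}\big)\Big).\tag{4}$$
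The standard model-based benchmark is the optimal Q-function $\hat q_k$ of the empirical MDP, with kernel $\hat P=\frac1k\sum_{l<k}\hat P_l$.

**Theorem 5.2 (Plug-in estimator).** *For the MDPs of Theorem 5.1 and $k$ as in (4),*
$$\mathbb E\|\hat q_k-q^\star\|_\infty\ge\frac{2bH}{k}-\tilde{\mathcal O}\Big(k^{-1/2}+H\big(k^{-3/2}+(nk)^{-1/2}\big)\Big).$$

As an example, take two actions, uniform transitions and uniform gaps, and let $v^\star$ indicate half of the states. Then $\tau=\kappa=\Lambda=1$ and $b=\gamma^2/16$. With $n=k^2$ and $H\ge k$, the plug-in error is $\Omega(H/k)$, while the R1-QL error is $\tilde{\mathcal O}(Hk^{-3/2})$. R1-QL stores only $\mathcal O(nm)$ numbers.

## 6. Limitations and further questions

First, only Theorem 3.1 covers the schedule $\lambda_k=1/(k+1)$ of [7, Algorithm 2]. The bias results use a constant step-size. With the decreasing schedule, the noise level changes within the memory of $d_k$, and we expect different weights.

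Second, Theorem 4.2 is an average over gaps. A small MDP with one particular near tie can remain biased. Theorem 5.1 applies to typical individual instances, but it requires spread-out transitions. Extending it to sparse kernels, such as Garnet MDPs, remains open.

Finally, the results concern values, since R1-QL and QL have the same greedy policies [7]. We do not claim that (4) is minimax optimal. Estimators designed for debiasing may do better, particularly for smoother densities.

## Appendix A. Technical proofs

### A.1. Proof of Theorem 3.1

Put $\Phi_k=\langle d_{k-1},x_k\rangle$. By (2),
$$\Phi_{k+1}-\Phi_k=\lambda_k\langle d_k,\delta_k\rangle+\theta\lambda_k\langle d_{k-1},(F_k-I)x_k\rangle.$$
Since $\gamma(F_k-I)x_k=\delta_k-c+(1-\gamma)x_k$, we get
$$\gamma(\Phi_{k+1}-\Phi_k)=\lambda_k\big[\langle\gamma d_k+\theta d_{k-1},\delta_k\rangle-\theta\langle d_{k-1},c\rangle+\theta(1-\gamma)\Phi_k\big].\tag{5}$$
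The first term in the bracket is $(\gamma+\theta)\langle d_k,\delta_k\rangle-\theta\chi_k$. Eliminating $\langle d_k,\delta_k\rangle$ between (3) and (5) gives
$$\lambda_k\big[\beta_k+\omega\Phi_k-\omega H(\langle d_{k-1},c\rangle+\chi_k)\big]=V_{k+1}-V_k,\qquad V_k=\frac{\gamma^2H}{\gamma+\theta}\Phi_k-\beta_k.\tag{6}$$
The left side is the summand in the theorem. Since $\|x_k\|_\infty\le H\|c\|_\infty$, the sequences $\delta_k$, $\beta_k$ and $V_k$ are uniformly bounded. Summing (6) proves the claim.

With the weights of Remark 4.3, the first term in the bracket of (5) is exactly $1+\gamma$ times the inner product in (3). Then (6) holds without $\chi_k$, while $x_k$ and $d_k$ are unchanged. ∎

### A.2. Auxiliary estimates

In this subsection, Assumption 1 holds and the gaps are fixed. All bounds are uniform in the gaps.

Put $e_k=x_k-q^\star$ and
$$u_k=(\Pi_\star-\Pi_k)x_k\ge0,\qquad\xi_k=\gamma(F_k-P_k)x_k,\qquad\xi_k^\star=\gamma(\hat P_k-P)v^\star.$$
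Then $e_{k+1}=e_k+\lambda\delta_k$, where
$$\delta_k=\delta_k^\circ+\xi_k,\qquad\delta_k^\circ=(\gamma P_\star-I)e_k-\gamma Pu_k.\tag{7}$$
Define the *optimism* $U_k=\langle\nu,u_k\rangle$ and the *regret* $R_k=\langle d_{k-1},P_k\Delta\rangle$. Both lie in $[0,\operatorname{sp}(e_k)]$, because
$$u_k+\Pi_k\Delta=(\Pi_\star-\Pi_k)e_k\le\operatorname{sp}(e_k)\mathbf 1.\tag{8}$$
With $\zeta_k=(F_k-P_k)^\top d_{k-1}$, recursion (2) reads
$$d_k-\mu=(1-\theta\lambda)(d_{k-1}-\mu)+\theta\lambda\big[P_\star^\top(d_{k-1}-\mu)+(P_k-P_\star)^\top d_{k-1}+\zeta_k\big].\tag{9}$$

For a recursion with step-size $\alpha$, write $(\mathsf S\eta)_k=\alpha\sum_{l<k}(1-\alpha)^{k-1-l}\eta_l$ and $\varrho=1-\alpha/(2\tau)$. Subtracting the smoothed noise is a standard device [15].

**Lemma A.1.** *Let $y_{k+1}=(1-\alpha)y_k+\alpha(\gamma'Q_ky_k+a_k+\eta_k)$, where $\gamma'\in[0,1]$ and each $Q_k$ equals $P\Pi$ for some randomized policy. Then*
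$$\operatorname{sp}(y_k)\le2\varrho^k\operatorname{sp}(y_0)+\operatorname{sp}((\mathsf S\eta)_k)+2\alpha\sum_{l<k}\varrho^{k-1-l}\big[\operatorname{sp}(a_l)+\operatorname{sp}((\mathsf S\eta)_l)\big].$$
*The same holds with $Q_k^\top$ and $\|\cdot\|_1$, provided $y_0,a_k,\eta_k$ have zero sum.*

*Proof.* Expand a product of $j$ factors $(1-\alpha)I+\alpha\gamma'Q_l$. With $X\sim\mathrm{Bin}(j,\alpha)$, it contracts $\operatorname{sp}$ by the factor $\mathbb E\,2^{-\lfloor X/\tau\rfloor}\le2\varrho^j$, since $1-2^{-1/\tau}\ge1/(2\tau)$. The sequence $y-\mathsf S\eta$ obeys the same recursion with the single input $a_k+\gamma'Q_k(\mathsf S\eta)_k$. Unrolling it gives the bound. The transposed version follows by duality. ∎

Martingale differences satisfy $\|\sum X_l\|_{L^p}^2\le(p-1)\sum\|X_l\|_{L^p}^2$ for $p\ge2$ [13]. Hence, for martingale differences $\eta_l\in\mathbb R^{\mathcal Z}$ and $p\ge\max(2,\log nm)$,
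$$\big\|\,\|(\mathsf S\eta)_k\|_\infty\big\|_{L^p}^2\le8p\alpha^2\sum_{l<k}(1-\alpha)^{k-1-l}\big\|\,\|\eta_l\|_\infty\big\|_{L^p}^2.\tag{10}$$

**Lemma A.2.** *There is $C=C(\tau)$ such that, if $\lambda L\le1/C$ and $\max(2,\log nm)\le p\le L$, then $\|\operatorname{sp}(e_k)\|_{L^p}\le4\varrho^k+C\sqrt{p\lambda}$.*

*Proof.* At each state, $\Pi_kx_k-v^\star$ lies between the smallest and largest entries of $e_k$ at that state. It therefore equals $\Pi e_k$ for some randomized policy $\Pi$. So Lemma A.1 applies to $e_k$ with $a=0$ and $\eta=\xi$, and
$$\|\xi_k^\star\|_\infty\le1,\qquad\|\xi_k-\xi_k^\star\|_\infty\le\operatorname{sp}(e_k).\tag{11}$$
By (10), the finite number $K=\sup_k\|\operatorname{sp}(e_k)\|_{L^p}$ satisfies $K\le4+C\sqrt{p\lambda}(1+K)$. Hence $K\le9$. A second application of Lemma A.1 proves the claim. ∎

We call $k$ *late* if $k\ge CL/\lambda$, and we increase this constant finitely many times. All inputs below have bounded moments at all times. Their early values therefore contribute only $\mathcal O(e^{-L})$ at late times, where $e^{-L}=(\lambda/nm)^{10}$.

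Put $r=C_0\sqrt{\lambda L}\le1$ with $C_0$ large, and define
$$\mathcal G_k=\{\operatorname{sp}(e_k)<r\},\qquad\mathcal N=\{z\in\mathcal Z^\circ:\Delta(z)<r\}.$$
Lemma A.2 with $p=L$ gives $\Pr(\mathcal G_k^c)\le e^{-L}$ for late $k$. By Hölder's inequality, this event contributes less than every error term that we keep. By (8), every greedy pair in $\mathcal Z^\circ$ belongs to $\mathcal N$ on $\mathcal G_k$.

Next, consider $\chi_k=\theta\lambda\langle d_{k-1},(F_k-I)\delta_k\rangle$. Let $\mathbb E_k$ denote conditioning on the past. Independence of the rows gives $\mathbb E_k(F_k\xi_k)(z)=\mathbb E_k[F_k(z,z)\xi_k(z)]$. Since $\operatorname{sp}(\delta_k^\circ)\le3\operatorname{sp}(e_k)$, it follows that
$$|\mathbb E_k\chi_k|\le C\lambda\big(\operatorname{sp}(e_k)+p_{\rm loop}\big),\qquad|\chi_k|\le C\lambda\big(1+\operatorname{sp}(e_k)\big).\tag{12}$$

From here through Appendix A.5, $\theta=1$ and constants may depend on $n$ and $m$. Write $\mathsf A[X_k]=\frac1N\sum_{k<N}\mathbb EX_k$. Relations between such averages hold up to terms that vanish as $N\to\infty$, uniformly in the gaps. For example, (12) gives $|\mathsf A[\chi_k]|\le C(\lambda^{3/2}+p_{\rm loop}\lambda)$.

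**Lemma A.3.** *Put $D=\mathsf A\big[\|u_k\|_\infty+R_k+|\langle d_{k-1}-\mu,e_k\rangle|\big]$. Then $\langle\mu,\mathsf A[e_k]\rangle=-\gamma H\mathsf A[U_k]$, $\operatorname{sp}(\mathsf A[e_k])\le CD$, and*
$$\Big\|\mathsf A[q_k-q^\star]-\frac{\gamma H}{1+\gamma}\mathsf A[R_k-U_k]\,\mathbf 1\Big\|_\infty\le CD+H|\mathsf A[\chi_k]|.$$

*Proof.* The sum of the $\delta_k$ telescopes. So (7) gives $\mathsf A[e_k]=-\gamma\sum_{j\ge0}\gamma^jP_\star^jP\,\mathsf A[u_k]$, which implies the first two claims.

Next, $c=q^\star-\gamma P_k(q^\star-\Delta)$. Telescoping $\langle d_k-d_{k-1},q^\star\rangle$ shows that $\mathsf A[\langle d_{k-1},(P_k-I)q^\star\rangle]=0$. Therefore
$$H\mathsf A[\langle d_{k-1},c\rangle]=\mathsf A[\langle d_{k-1},q^\star\rangle]+\gamma H\mathsf A[R_k].$$
Averaging (6) now gives
$$\mathsf A[\beta_k]=\frac\gamma{1+\gamma}\mathsf A\big[\gamma H(R_k+U_k)-\langle d_{k-1}-\mu,e_k\rangle+H\chi_k\big].$$
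After adding $\mathsf A[e_k]$, the main term is $\frac{\gamma H}{1+\gamma}\mathsf A[\gamma R_k-U_k]$. Replacing $\gamma R_k$ by $R_k$ changes it by at most $\mathsf A[R_k]$. ∎

**Lemma A.4.** *For every $z\in\mathcal Z^\circ$, we have $C\,\mathsf A[\|u_k\|_\infty]\ge\sigma_z\sqrt\lambda/16-\Delta(z)-C\lambda$.*

*Proof.* Put $g=\mathbf 1_z-\mathbf 1_{z^\star}$, $M=(1-\lambda)I+\lambda\gamma P_\star$ and $G_k=\lambda\sum_{l<k}\langle g,M^{k-1-l}\xi_l^\star\rangle$. Lemma A.1 with $a=-\gamma Pu$ and $\eta=\xi-\xi^\star$, together with (10) and (11), gives
$$\mathsf A[|\langle g,e_k\rangle-G_k|]\le C\mathsf A[\|u_k\|_\infty]+C\lambda.$$
Also, $\|u_k\|_\infty\ge(-\Delta(z)-\langle g,e_k\rangle)_+$. It remains to bound $\mathbb E(-G_k)_+=\frac12\mathbb E|G_k|$ from below.

The variable $G_k$ is a sum of independent centered terms, each bounded by $\lambda$. For $j\le1/(4\lambda)$, the substochastic matrix $M^j$ has diagonal entries at least $3/4$. The corresponding coefficients of $\xi^\star(z)$ and $\xi^\star(z^\star)$ thus have modulus at least $\lambda/2$. So $V=\operatorname{Var}G_k\ge\sigma_z^2\lambda/16$ for late $k$. Since $\mathbb EG_k^4\le3V^2+\lambda^2V$, Hölder's inequality gives
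$$\mathbb E|G_k|\ge\frac{V}{\sqrt{3V+\lambda^2}}\ge\frac{\sqrt V-\lambda}2.\qquad∎$$

### A.3. Proof of Corollary 3.2

Every nonzero gap is at least $r$, so $R_k=0$ on $\mathcal G_k$. Lemma A.2 gives $D\le C\sqrt\lambda$, and $|\mathsf A[\chi_k]|\le C\lambda$. Lemma A.3 now yields the first claim. The second follows from Lemmas A.3 and A.4, since $U_k\ge(\min\nu)\|u_k\|_\infty$. ∎

### A.4. Proof of Lemma 4.1

Put $M=(1-\lambda)I+\lambda P_\star$, $X_k=\langle p_s,\tilde d_{k-1}\rangle$ and $Y_k=\langle g,\tilde y_k\rangle$. Since $P_\star^\top\mu=\mu$ and $P_\star\mathbf 1_z=0$,
$$\tilde d_k-\mu=M^\top(\tilde d_{k-1}-\mu)+\lambda I_kX_k\,g,\qquad\tilde y_{k+1}-\mathbf 1_z=M(\tilde y_k-\mathbf 1_z)+\lambda I_kY_k\,p_s.$$
Unrolling the two recursions produces the same scalar kernel $h_j=\lambda\,g^\top M^jp_s$:
$$X_k=\nu(s)+\sum_{l<k}h_{k-1-l}I_lX_l,\qquad Y_k=1+\sum_{l<k}h_{k-1-l}I_lY_l.$$
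Hence $X_k=\nu(s)Y_k$ by induction. ∎

### A.5. Proof of Theorem 4.2

*Step 1: the remainder $D$.* Let $t$ be the smallest gap in $\mathcal Z^\circ$, and put $\varphi=\min(1,\lambda/t^2)$. By (8), $\Pi_k\ne\Pi_\star$ implies $\operatorname{sp}(e_k)\ge t$. The fourth-moment bound from Lemma A.2 gives $\Pr(\Pi_k\ne\Pi_\star)\le C\varphi^2$ for late $k$.

By (9), (10) and Lemma A.1, the $L^2$ norm of $\|d_k-\mu\|_1$ is then at most $C(\sqrt\lambda+\varphi)$. Both $u_k$ and $R_k$ vanish when $\Pi_k=\Pi_\star$. So Cauchy–Schwarz gives $D\le C\sqrt\lambda(\sqrt\lambda+\varphi)$. The density of $t$ is at most $nm\Lambda$, and $\int_0^\infty\varphi\,dt=2\sqrt\lambda$. The mean of $D$ over the gaps is therefore at most $C\lambda$.

*Step 2: reduction to one near tie.* By Lemma A.3, the bound on $B^{\rm R1}$ follows once we show that, for late $k$ and on average over the gaps,
$$|\mathbb E[R_k-U_k]|\le Cr^2(r+1-\gamma).\tag{13}$$
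Multiplied by $H$, the right side is $CHr^3+Cr^2$. Step 4 improves the last term to $C\lambda$.

If $\mathcal N$ is empty, then $R_k=U_k=0$ on $\mathcal G_k$. The event $|\mathcal N|\ge2$ has probability at most $Cr^2$ and contributes at most $Cr^3$. It remains to treat $\mathcal N=\{z\}$, with $z=(s,a)$. Condition on the other gaps, all at least $r$, and regard $t=\Delta(z)\in[0,r]$ as a parameter. Replacing $f_z(t)$ by $f_z(0)$ costs at most $Cr^3$. We must therefore bound $\int_0^r\mathbb E[R_k-U_k]\,dt$.

*Step 3: integration by parts.* For fixed samples, $x_k$ and $U_k$ are continuous and piecewise affine in $t$. Except at finitely many $t$, their derivatives satisfy
$$x_0'=0,\qquad x_{k+1}'=(1-\lambda)x_k'+\lambda(\mathbf 1_z+\gamma F_kx_k'),\qquad U_k'=\langle\nu,(\Pi_\star-\Pi_k)x_k'\rangle.$$
The proof of Lemma A.2, with $a_k=\mathbf 1_z$, gives $\|\operatorname{sp}(x_k')\|_{L^L}\le C$.

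Use Lemma 4.1, with $I_k$ the indicator that $\Pi_k$ selects $z$. On $\mathcal G_k$ we have $P_k=\tilde P_k$ and
$$R_k+tU_k'=tI_k\big(\langle p_s,d_{k-1}\rangle-\nu(s)\langle g,x_k'\rangle\big)=tI_k\big(\langle p_s,d_{k-1}-\tilde d_{k-1}\rangle-\nu(s)\langle g,x_k'-\tilde y_k\rangle\big).$$
Apply Lemma A.1 with $Q_k=\tilde P_k$ and $\gamma'=1$ to both differences.

- For $d-\tilde d$, the inputs are $a_k=(P_k-\tilde P_k)^\top d_{k-1}$ and $\eta_k=\zeta_k$.
- For $x'-\tilde y$, the inputs are $a_k=(\gamma P_k-\tilde P_k)x_k'$ and $\eta_k=\gamma(F_k-P_k)x_k'$.

By (10), the last bracket above has $L^2$ norm at most $C(r+1-\gamma)$ for late $k$. Hence, up to the contribution of $\mathcal G_k^c$,
$$\mathbb E|R_k+tU_k'|\le Ct\Pr(I_k=1)^{1/2}(r+1-\gamma).\tag{14}$$
On every sample path,
$$\int_0^r(R_k-U_k)\,dt=\int_0^r(R_k+tU_k')\,dt-r\,U_k\big|_{t=r}.$$
At $t=r$, the optimism $U_k$ vanishes on $\mathcal G_k$. This proves (13).

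*Step 4: removing the logarithm.* By (8) and the sixth-moment bound from Lemma A.2, $\Pr(I_k=1)^{1/2}\le C\min(1,\lambda^{3/2}/t^3)$. Integrating (14) therefore gives $C\lambda(r+1-\gamma)$. Thus (13) improves to $Cr^3+C\lambda(1-\gamma)$. Lemma A.3 and Step 1 now give the stated bound on $B^{\rm R1}$.

*Step 5: the bias of QL.* If $\mathcal N=\{z\}$, then $U_k=\nu(s)\|u_k\|_\infty$ on $\mathcal G_k$. The other gaps are all at least $r$ with probability at least $1/2$. By Lemma A.4, the mean of $\mathsf A[U_k]$ over the gaps is at least
$$\frac1C\sum_{z\in\mathcal Z^\circ}\nu(s)\int_0^rf_z(t)\Big(\frac{\sigma_z\sqrt\lambda}{16}-t-C\lambda\Big)_+dt-Cr^3\ \ge\ \frac{b\lambda}C-Cr^3.$$
The first claim of Lemma A.3 completes the proof. ∎

### A.6. Proof of Theorem 5.1

Constants no longer depend on $n$, and expectations include the gaps. Write $X_k\approx Y_k$ if $\mathbb E|X_k-Y_k|=\tilde{\mathcal O}(\mathcal E)$ for late $k$. Put $h=r+\sqrt{L/n}$, so that $r^2h=\tilde{\mathcal O}(\mathcal E)$. Let $w=\mathsf S\xi^\star$, with step-size $\lambda$. Its coordinates are independent of each other and of the gaps.

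We use the nonuniform Berry–Esseen bound [3; 12, Ch. V]. Let $t$ be a sum of independent centered terms $X_i$, with total variance $V>0$. Then the distribution function of $t/\sqrt V$ differs from the standard normal one at $y$ by at most $CV^{-3/2}(1+|y|)^{-3}\sum\mathbb E|X_i|^3$. If all $|X_i|\le\alpha$, integration gives
$$|\mathbb Et_+^2-V/2|\le C\alpha\sqrt V.\tag{15}$$

*Step 1: the relative error is close to $w$.* For late $l$, the following bounds hold together with probability at least $1-Ce^{-L}$:
$$\operatorname{sp}(e_l)<r,\quad\|w_l\|_\infty<\frac r2,\quad\|P_\star w_l\|_\infty\le\frac{Cr}{\sqrt n},\quad|\mathcal N|\le Cnh,\quad\|(\mathsf S\xi)_l-w_l\|_\infty\le Cr^2.$$
The three middle bounds follow from Hoeffding's inequality, using $\sum_{s'}P(s'|z)^2\le\kappa/n$. The last follows from (10), (11) and Lemma A.2 with $p=L$. These bounds also imply $\|Pu_l\|_\infty\le\kappa r|\mathcal N|/n\le Crh$.

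Take a union bound over the $CL/\lambda$ iterations up to $k$. On this window, apply Lemma A.1 to $e-\mathsf S\xi$, whose only input is $\gamma P_\star(\mathsf S\xi)_l-\gamma Pu_l$. With probability at least $1-e^{-L/2}$, we obtain
$$\operatorname{sp}(e_k-w_k)\le Crh,\qquad\operatorname{sp}(\delta_k^\circ+w_k)\le Crh.\tag{16}$$
The second bound follows from the first and (7). The exceptional event is again negligible.

*Step 2: the weights.* Put $\nu_k=P^\top d_{k-1}$. Its entries are at most $\kappa/n$, so $\|P_k^\top d_{k-1}\|_2^2\le\kappa/n$. Independence of the rows gives $\mathbb E_k\|\zeta_k\|_2^2\le\|d_{k-1}\|_2^2$. Unrolling (2) shows that $K=\sup_k(\mathbb E\|d_k\|_2^2)^{1/2}$ satisfies $K\le\sqrt{\kappa/n}+\sqrt{\theta\lambda}\,K$. Hence $K^2\le C/n$, and
$$\mathbb E\|(\mathsf S\zeta)_k\|_1\le\sqrt{nm\theta\lambda}\,K\le C\sqrt\lambda.$$
On $\mathcal G_k$, we have $\|(P_k-P_\star)^\top d_{k-1}\|_1\le2\kappa|\mathcal N|/n$, and the right side has mean at most $Cr$. By (9) and Lemma A.1,
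$$\mathbb E\|d_k\|_2^2\le C/n\ \text{ for all }k,\qquad\mathbb E\|d_k-\mu\|_1\le Cr\ \text{ for late }k.\tag{17}$$

*Step 3: sums over near ties.* For $z\in\mathcal Z^\circ$, put $t_z=w_k(z^\star)-w_k(z)$. Let $I_z$ indicate that $\Pi_k$ selects $z$, and let $I_z^0$ indicate that $\Delta(z)<t_z$. By (16), $x_k(z^\star)-x_k(z)$ is within $Crh$ of $t_z-\Delta(z)$.

On the event of Step 1, each indicator vanishes unless $z\in\mathcal N$. They can differ only if $|t_z-\Delta(z)|\le Crh$, or if two pairs at the state $s$ lie in $\mathcal N$. Since the gaps are independent of $w$, this has probability at most $Crh$. Therefore
$$U_k=\sum_z\nu(s)I_z\big(x_k(z^\star)-x_k(z)\big)\approx\sum_z\nu(s)\big(t_z-\Delta(z)\big)_+,$$
$$\langle d_{k-1},P_kw_k\rangle=\langle d_{k-1},P_\star w_k\rangle-\sum_z\nu_k(s)I_zt_z\approx-\sum_z\nu(s)I_z^0t_z.$$
In the second line, replacing $\nu_k$ by $\nu$ costs at most $\frac\kappa n\|d_{k-1}-\mu\|_1|\mathcal N|r$. By Step 1 and (17), its mean is at most $Cr^2h$.

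The two final sums have independent contributions from different states, and $\nu\le\kappa/n$. Their standard deviations are thus at most $C\sqrt{\lambda/n}$. Given $t_z$, the means of $(t_z-\Delta(z))_+$ and $I_z^0t_z$ are $\frac12f_z(0)(t_z)_+^2$ and $f_z(0)(t_z)_+^2$, up to $C|t_z|^3$.

The variance of $t_z$ is $\sigma_z^2\lambda/(2-\lambda)+\mathcal O(e^{-L})$. So (15) gives $\mathbb E(t_z)_+^2=\sigma_z^2\lambda/4+\mathcal O(\lambda^{3/2})$. We conclude that
$$U_k\approx b\lambda,\qquad\langle d_{k-1},P_kw_k\rangle\approx-2b\lambda.\tag{18}$$
The first claim of Lemma A.3 involves no constants and does not depend on $\theta$. With (18), it gives the formula for $B^{\rm QL}$.

*Step 4: the memory of the weights.* Put $\Psi_k=\langle d_{k-1},w_k\rangle$. Then
$$\begin{aligned}\Psi_{k+1}&=\big\langle d_{k-1},\big((1-\theta\lambda)I+\theta\lambda F_k\big)\big((1-\lambda)w_k+\lambda\xi_k^\star\big)\big\rangle\\&=(1-\theta\lambda)(1-\lambda)\Psi_k+\theta\lambda(1-\lambda)\langle d_{k-1},P_kw_k\rangle+\lambda\eta_k+\mathcal O(\lambda^2/n).\end{aligned}$$
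The last term is the conditional mean of $\theta\lambda^2\langle d_{k-1},F_k\xi_k^\star\rangle$. As in (12), only self-loops contribute to it. The $\eta_k$ are martingale differences, and $\mathbb E\eta_k^2\le C(1/n+\lambda^2)$ by (17) and independence of the rows. Unrolling the recursion and using (18) gives
$$\Psi_k\approx-\frac{2\theta}{1+\theta}\,b\lambda.\tag{19}$$

*Step 5: the constant component.* Put $y_k=\langle\mu,q_k-q^\star\rangle$. By (3), (7) and $1+\gamma H=H$,
$$y_{k+1}=(1-\lambda)y_k+\lambda H\Big[-\gamma U_k+\gamma\langle d_{k-1}-\mu,\delta_k^\circ\rangle+\gamma\chi_k+\big\langle(1-\gamma)\mu+\gamma d_{k-1},\xi_k\big\rangle\Big].$$
The last term is a martingale difference, with variance at most $C/n$ for late $k$. After smoothing, it is of size $C\sqrt{\lambda/n}$. By (12), $(\mathsf S\chi)_k\approx0$. By (16) and (17),
$$\langle d_{k-1}-\mu,\delta_k^\circ\rangle\approx-\Psi_k+\langle\mu,w_k\rangle\approx-\Psi_k.$$
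Since $|y_0|\le H$, relations (18) and (19) give
$$\frac{y_k}H\approx\gamma b\lambda\Big(\frac{2\theta}{1+\theta}-1\Big)=\frac{\theta-1}{\theta+1}\,\gamma b\lambda.$$
Finally, $\|q_k-q^\star-y_k\mathbf 1\|_\infty\le\operatorname{sp}(e_k)$, whose mean is $\tilde{\mathcal O}(\sqrt\lambda)$. ∎

### A.7. Proof of Theorem 5.2

Define $L,r,h,\mathcal E$ as above, with $\lambda=1/k$. Put $w=\gamma(\hat P-P)v^\star$, and let $\tilde\Pi$ be greedy for $\Delta+w$. Define
$$\phi_0=\tilde\Pi(\Delta+w),\qquad Q_j=\hat P\phi_j,\qquad\phi_{j+1}=\tilde\Pi Q_j.$$
The value of $\tilde\Pi$ in the empirical MDP is $v^\star+\sum_j\gamma^j\phi_j$. So the empirical optimal value $\hat v$ satisfies
$$\hat v-v^\star\le\sum_{j\ge0}\gamma^j\phi_j.\tag{20}$$
Row $s$ of $\tilde\Pi\hat P$ and the entry $\phi_0(s)$ depend only on the samples and gaps at $s$.

By the Hoeffding and Bernstein inequalities, with probability $1-\mathcal O(k^{-6})$,
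$$\|w\|_\infty<\frac r2,\quad\|P_\star w\|_\infty\le\frac{Cr}{\sqrt n},\quad|\mathcal N|\le Cnh,\quad\max\hat P\le\hat p:=C\Big(\frac1n+r^2\Big).$$
On this event, $\|\phi_j\|_\infty\le r$ for all $j$, and $\tilde\Pi$ differs from $\Pi_\star$ at no more than $|\mathcal N|$ states. Hence $\|P\phi_0\|_\infty\le Crh$, and $\|P(\tilde\Pi-\Pi_\star)y\|_\infty\le Ch\|y\|_\infty$ for every $y$.

We decouple $\hat P$ from $\phi_j$ by leaving out one state, in the spirit of [1, 11]. Put $J=\tau\lceil L\rceil$. Let $D_s$ set coordinate $s$ to zero, and define $\phi_j^s=(D_s\tilde\Pi\hat P)^jD_s\phi_0$. This vector is independent of the samples at $s$. Each step increases $\|D_s\phi_j-\phi_j^s\|_\infty$ by at most $\hat pr$. Apply Hoeffding's inequality to $[(\hat P-P)\phi_j^s](s,a)$ for all $s,a$ and $j\le J$. With probability $1-\mathcal O(k^{-6})$, this gives
$$\|(\hat P-P)\phi_j\|_\infty\le Cr\|\phi_j\|_\infty+CJ\hat pr,\qquad j\le J.$$

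For $j=0$, we obtain $\|Q_0\|_\infty=\tilde{\mathcal O}(rh)$. The same bound then holds for every $Q_j$ and $\phi_{j+1}$. Each of $r^2h$, $rh^2$ and $J\hat pr$ is $\tilde{\mathcal O}(\mathcal E)$. Therefore $Q_j=P_\star Q_{j-1}+\tilde{\mathcal O}(\mathcal E)$ in the sup norm for $1\le j\le J$. Assumption 1 gives
$$Q_J=\langle\mu,Q_0\rangle\mathbf 1+\tilde{\mathcal O}(\mathcal E).$$
For $j>J$, the entries of $\phi_j$ are averages of entries of $Q_J$. Thus (20) yields
$$\max(\hat v-v^\star)\le H\langle\mu,Q_0\rangle+\tilde{\mathcal O}(r+H\mathcal E).\tag{21}$$
Since $\|\phi_0\|_\infty\le1$ always, the exceptional events contribute $\mathcal O(Hk^{-6})$ to the mean of (21).

It remains to compute $\mathbb E\langle\mu,Q_0\rangle$. Row $(s,a)$ of $\hat P$ is independent of $\phi_0(s')$ for $s'\ne s$. By Cauchy–Schwarz for the term $s'=s$,
$$\mathbb E\langle\mu,Q_0\rangle=\mathbb E\langle\nu,\phi_0\rangle+\mathcal O\big(1/(k\sqrt n)\big).$$
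Put $t_z=w(z^\star)-w(z)$, which has variance $\sigma_z^2/k$. Then $\phi_0(s)=w(z^\star)-\max_a(t_z-\Delta(z))_+$. The maximum differs from the sum over actions only if two terms are positive. This changes the mean by at most $C\,\mathbb E\max_a|t_z|^3\le Ck^{-3/2}$. By (15),
$$\mathbb E\langle\nu,\phi_0\rangle=-\frac1{4k}\sum_{z\in\mathcal Z^\circ}\nu(s)f_z(0)\sigma_z^2+\mathcal O(k^{-3/2})=-\frac{2b}k+\mathcal O(k^{-3/2}).$$
The theorem follows from (21), since $\|\hat q_k-q^\star\|_\infty\ge-\max(\hat v-v^\star)$. ∎
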